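\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\loss}{\mathtt{loss}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\graded}{\mathtt{Graded}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Price of Adaptivity and Collectivity\\in Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who delete their data may react to earlier versions of a model
(\emph{adaptivity}) or coordinate with one another (\emph{collectivity}).
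Cianfarani and Cohen showed on a simple memorization task that both
behaviors matter. We determine, up to logarithmic factors, how much they can
cost in an arbitrary learning problem with bounded loss. Suppose $n$ samples
suffice when users delete without looking at the model or at each other. We
show that $\widetilde O(n\sqrt{R+c})$ samples suffice, with exact
unlearning, when users adapt to $R$ model releases and $c$ deletions are
fully coordinated. This holds even if a constant fraction of the data is
deleted. The bound is independent of the data domain and the model class,
and it needs no private learner. Its proof adapts the method behind the
Kahn--Kalai theorem. We give a matching lower bound for binary
classification against every exact unlearning algorithm. In the worst case,
therefore, one model release is worth as much as one colluding user.
Finally, we show that the cost can be linear in $R$ when the learner cannot
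validate its own models.
\end{abstract}

\begin{IEEEkeywords}
Machine Unlearning, Adaptive Deletion, Sample Complexity.
\end{IEEEkeywords}

\section{Introduction}
A right to erasure lets users decide what remains in a training set. The
quality of a model after unlearning then depends on how they decide.
Cianfarani and Cohen~\cite{CC} classify deletion requesters along two axes.
A requester is \emph{adaptive} if it responds to model updates, and
\emph{collective} if it acts on knowledge of the whole dataset. For a
learner that memorizes subpopulations, they prove that each ability can
increase the damage done by deletions. They leave open what happens in richer
learning problems, and whether a learner can defend itself.

These questions arise whenever a deployer chooses how often to publish.

\vspace{4pt}
\noindent\textbf{Example 1 (One Window).} A company publishes a model,
collects deletion requests for a year, and retrains. A user deletes her
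record if the published model seems to rely on it. The retrained model relies
on other records, whose owners have had no chance to react.

\vspace{4pt}
\noindent\textbf{Example 2 (Daily Updates).} The company instead retrains
every day. Each update prompts the users it relies on to leave, which forces
the next update to rely on someone else. The users never communicate, but
over the year they remove precisely the records that the learner needed.

\vspace{4pt}
The obvious defense in Example~2 is to reserve fresh data for every release.
If one model needs $n$ samples, then $R$ releases need about $nR$. This may
look unavoidable, since a model can reveal everything it was trained on. We
show that about $n\sqrt R$ samples always suffice.

\subsection{Contributions}
We ask how much additional data a learner needs in order to withstand
adaptive and collective requests.

\subsubsection{A Defense for Every Learning Problem}
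We consider requesters with $R$ rounds of adaptivity and $c$ coordinated
deletions. The classes of~\cite{CC} are the extreme cases. We transform any
$n$-sample learner that tolerates independent, model-blind deletions into
one that tolerates these requesters with $\widetilde O(n\sqrt{R+c})$ samples
(Theorem~\ref{thm:upper}). The new learner unlearns by retraining.

\subsubsection{A Matching Attack}
We construct a classification problem on which every exact unlearning
algorithm needs $\Omega(n\sqrt{R+c})$ samples (Theorem~\ref{thm:lower}). The
adaptive users look only at the latest model. It follows that adaptivity
alone can raise the best achievable error from nearly zero to that of a
constant predictor (Corollary~\ref{cor:gap}).

\subsubsection{The Role of Validation}
Our defense uses the fact that error can be estimated on held-out data. For
general performance metrics no such defense exists, and $\Omega(nR)$ samples
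can be necessary (Theorem~\ref{thm:linear}).

\section{Related Work}
We use the exact unlearning notion of Ginart et al.~\cite{Ginart} and, like
SISA~\cite{SISA}, a fixed partition of the data into shards. Gupta et
al.~\cite{Gupta} and Chourasia and Shah~\cite{CS} study whether the
\emph{deletion guarantee} survives adaptive requests. Cohen et
al.~\cite{CKNS} show that repeated retraining can expose undeleted records.
Our concern is whether \emph{accuracy} survives. Accuracy after deletion has
been studied mainly for convex losses~\cite{Sekhari,RKL}. Example~2 is a form
of the onion effect observed by Carlini et al.~\cite{Onion}.

\subsection{Adaptive and Oblivious Contamination}
The closest general result is due to Blanc and Valiant~\cite{BV}, who answer
a question of Blanc et al.~\cite{BLMT}. In our language, they show that
subsampling from $O(n^4)$ points protects an $n$-sample blind-robust
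algorithm against a collective that deletes a constant fraction of the data.
They also show that $\widetilde\Omega(n^2)$ points can be necessary. Their
reduction is efficient, preserves the deletion rate, and covers all
statistical tasks, none of which is true of ours. Their adversary sees the
entire sample, so their bound does not improve when users see only $R$
models. We find the optimal dependence on $R$. At the fully collective
endpoint, our bound for loss minimization is $\widetilde O(n^2)$.

\subsection{Reusing Data}
Square-root savings are familiar from adaptive data analysis~\cite{BNSSSU}
and robust streaming~\cite{HKMMS}, where they come from composition of
differential privacy. That route does not give our theorem, because the cost
of private learning is not bounded by any function of the cost of nonprivate
learning~\cite{ALMM}. Sample compression~\cite{LW} also composes under
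adaptivity~\cite{CLNRW}, but linearly. We apply the compression argument
separately at logarithmically many scales.

\subsection{Sources of Our Techniques}
Claim~\ref{cl:fragment} is the fragmentation argument from Park and Pham's
proof of the Kahn--Kalai conjecture~\cite{PP}, with minimal fragments as
in~\cite{PV}. Claim~\ref{cl:pin} is a form of correlation
rounding~\cite{RT}, a method applied to contamination in~\cite{BV} and to
lower tails in~\cite{KS}. Our lower bounds use the scarcity of collisions in
a sample, as does the lower bound of~\cite{BV}. Theorem~\ref{thm:lower}
combines this with fingerprinting~\cite{Tardos}, using the Beta prior of
Steinke and Ullman~\cite{SU}. We prove every statement in the form we need.

\section{Modeling Requests in Rounds}

\subsection{Notation and Problem Setup}
Records lie in a finite domain $\Z$, whose size appears in none of our
bounds. Models lie in a set $\Theta$. Given
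$\loss:\Theta\times\Z\to[0,1]$ and a distribution $\D$ on $\Z$, let
\[\err(\theta)=\E_{z\sim\D}\,\loss(\theta,z).\]
A dataset has $m$ \emph{rows}, holding independent records
$z_1,\dots,z_m\sim\D$. A row keeps its number when other rows are deleted.
For multisets, $+$ denotes union with multiplicity, and $S\setminus Q$
removes from $S$ all copies of elements of the set $Q$.

\begin{definition}[Exact Unlearning, after~\cite{Ginart}]
A learner $\A$ and a possibly stateful update algorithm form an \emph{exact
unlearning scheme} if the following holds. For every dataset and every fixed
sequence of deletions, the updated model is distributed as the output of
$\A$ on the surviving rows.
\end{definition}

\subsection{Deletion Requesters}
\begin{definition}[$(R,c,k)$-Requesters]\label{def:req}
Let $1\le R\le k$ and $0\le c\le k$. After the initial model $\theta^0$ is
released, each round $r=1,\dots,R$ has three steps.
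\begin{enumerate}
\item \emph{Individual requests.} The models $\theta^0,\dots,\theta^{r-1}$
determine a score function $s_r:\Z\to\mathbb R$. The $k_r\ge0$ surviving
rows with the highest scores are deleted. Ties follow a uniformly random
order of the rows, drawn once.
\item \emph{Collective requests.} Any further rows may be deleted, at most
$c$ over all rounds.
\item The updated model $\theta^r$ is released.
\end{enumerate}
At most $k$ rows are deleted in total. The requester knows $\D$ and the
learning algorithm. The batch sizes $k_r$ and the collective requests may
depend on the entire dataset.
\end{definition}

The nonadaptive individual, adaptive individual, and collective requesters
of~\cite{CC} have parameters $(1,0,k)$, $(k,0,k)$, and $(k,k,k)$,
respectively. As in~\cite{CC}, an individual's score depends on her record
and not on the row in which it is stored.

\subsection{Blind Requesters}
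Even users who never see a model can remove an entire subpopulation. To
isolate the effects of adaptivity and collectivity, we take such users as
the baseline.

\begin{definition}[Blind Guarantee]
A randomized learner $\B$ on multisets has \emph{blind guarantee}
$(n,\eta,\alpha)$ on $\D$ if the following holds for every
$\rho:\Z\to[0,1]$ with $\E_\D\,\rho\le\eta$. Draw $n$ records from $\D$ and
delete each record $z$ independently with probability $\rho(z)$. On the
remaining records, $\B$ outputs a model of error at most $\alpha$ with
probability at least $2/3$.
\end{definition}

\section{Goals of the Learner and the Requester}
The learner wants every release $\theta^0,\dots,\theta^R$ to have error close
to $\alpha$. The requester wants some release to have large error. Since it
may stop deleting at any time, it can make that release the last one.

The \emph{price} of a class of requesters is the number of rows needed to
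meet the learner's goal, in the worst case over problems that admit a blind
guarantee with $n$ samples. Table~\ref{tab:price} lists the prices that
follow from our theorems.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Requester & Lower Bound & Upper Bound\\
\midrule
Individual, nonadaptive & $\Omega(n)$ & $\widetilde O(n)$\\
Individual, $R$ rounds & $\Omega(n\sqrt R)$ & $\widetilde O(n\sqrt R)$\\
Individual, fully adaptive & $\Omega(n\sqrt k)$ & $\widetilde O(n\sqrt k)$\\
Collective & $\Omega(n\sqrt k)$ & $\widetilde O(n\sqrt k)$\\
\bottomrule
\end{tabular}
\vspace{4pt}
\caption{\textbf{Rows needed to withstand $k\le n^2$ deletions.} The blind
rate $\eta$, the excess error, and the failure probability are small
constants.}
\label{tab:price}
\end{table}

\section{A Learner That Limits Its Exposure}

\subsection{Intuition}
We must assume that a release exposes every row it was trained on. Our
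learner therefore takes very few rows from most shards. From shard $j$ it
takes fewer than $2^{j+1}$, so $R$ releases expose about $R2^j$ rows of that
shard. One large top shard supplies the rest and may be exposed completely.

The difficulty is to show that an accurate model can still be trained under
this restriction. Imagine a fresh sample on which $\B$ succeeds, and replace
it by real rows, one shard at a time from the top. Shard $j$ must reduce the
number of imaginary records still needed from about $2^{j+1}$ to below $2^j$.
We will show that a shard of $Ln$ rows fails at this with probability roughly
$\exp(-L^2 2^j)$, once a small region of the domain is set aside. The blind
guarantee allows us to set that region aside. The exposed rows cost a union
bound over roughly $\exp(R2^j)$ histories. The factor $2^j$ appears on both
sides, so $L\approx\sqrt R$ is enough at every scale.

\subsection{The Algorithm}
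Fix $\B$, $n$, $k$, $\delta\in(0,1)$, and a number of rows $m$ divisible by
$6$. Put
\begin{align*}
h&=\lceil\log_2(m+1)\rceil, & N&=512\,nh,\\
\lambda&=\lceil\ln(8/\delta)\rceil, & \kappa&=k+\lambda .
\end{align*}
Let $J\ge0$ be the least integer with $2^J\ge1152\,\kappa N^2/m^2$.

Split the row numbers into thirds. The first is a validation set $V$. The
second is the top shard $T_J$. The last is divided as evenly as possible into
shards $T_0,\dots,T_{J-1}$, and is unused if $J=0$. Write
$T_{\le j}=T_0\cup\dots\cup T_j$. A set $I\subseteq T_{\le J}$ is
\emph{graded} if $|I|\le n$ and
\[|I\cap T_{\le j}|<2^{j+1}\qquad\text{for all }j<J.\]

\begin{definition}[The Graded Learner]
$\graded$ draws $3(nh+\lambda)$ independent random seeds for $\B$, once. It
runs $\B$ with each seed on each graded set of surviving rows. It outputs the
resulting model with the least total loss on the surviving rows of $V$. Ties
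follow a fixed order on pairs (row set, seed number). To unlearn, it repeats
this computation with the same seeds.
\end{definition}

This is an exact unlearning scheme. Given the seeds, each release is a
function of the surviving rows alone, however the requests were chosen. The
algorithm does not need to know $R$ or $c$. It is also \emph{stable}:
removing rows outside $V$ that are not in the winning set does not change the
output.

\subsection{Replacing Imaginary Records}
Let $\mu$ be a distribution on a finite set $\Omega$. A family $\F$ of
multisets over $\Omega$ is \emph{increasing} if it is closed under adding
elements. For such a family and a multiset $W$, define
\[\F[W,\ell]=\{S:\ \exists F\subseteq S,\ |F|<\ell,\ W+F\in\F\}.\]
This family is increasing, and its minimal members have size less than
$\ell$. Given also $Q\subseteq\Omega$, say that $S$ is \emph{lost} if some
$S'\subseteq S\setminus Q$ lies in $\F$ but not in $\F[W,\ell]$.

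\begin{definition}[Useful Multisets]
$W$ is \emph{$(\F,\ell,\sigma)$-useful} if there is a set $Q$ with
$\mu(Q)\le\sigma$ such that $S\sim\mu^n$ is lost with probability at most
$1/(8\ell)$. We call $Q$ a \emph{witness}.
\end{definition}

Adding elements to a useful multiset keeps it useful. The next claim supplies
the quadratic exponent. We prove it in Appendix~\ref{app:useful}.

\begin{claim}\label{cl:useful}
Let $\F$ be increasing, with all minimal members of size less than $2^h$, and
let $\ell\le2^h$ be a power of two. Suppose that $M\ge2N$ and
\[0<K\le\frac{\ell M^2}{16N^2}.\]
Then $W\sim\mu^M$ is $(\F,\ell,32K/M)$-useful with probability at least
$1-e^{-K}$.
\end{claim}

\section{Theoretical Results}

\subsection{Upper Bound}
We have not optimized the constants or the logarithms.

\begin{theorem}\label{thm:upper}
Let $\B$ have blind guarantee $(n,\eta,\alpha)$ on $\D$, where $\eta\le1$.
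Let $\epsilon>0$ and $q=R+c+\lambda$. Suppose that
\[m\ge\max\left\{51200\,n\,h^{5/2}\sqrt q,\ \frac{600\kappa}{\eta},\
\frac{12(nh+\lambda)}{\epsilon^2}\right\}.\]
Then against any $(R,c,k)$-requester, with probability at least $1-\delta$,
all releases of $\graded$ satisfy
\[\err(\theta^r)\le\alpha+\epsilon+\frac{3k}{m}.\]
\end{theorem}

\begin{proof}
Fix the requester's coins, if it has any. To handle ties, give each row an
independent uniform priority $u_i\in[B]$, where $B=\lceil8m^2/\delta\rceil$,
and let the random tie-breaking order refine the order of the priorities.
They are distinct except with probability $\delta/8$. The extended records
$\omega_i=(z_i,u_i)$ are independent samples from a distribution $\mu$ on
$\Omega=\Z\times[B]$. The learner ignores the priorities.

The first bound on $m$ says that $m^2\ge10^4N^2h^3q$. If $J\ge1$, the
minimality of $J$ therefore gives
\begin{equation}\label{eq:J}
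2^Jqh^3\le\kappa/4\le m/2400 .
\end{equation}
In particular $J\le h$.

Call a multiset of at most $n$ extended records \emph{good} if $\B$, run on
it with a random seed, has error at most $\alpha$ with probability at least
$1/3$. Let $\G$ be the family of multisets that contain a good one. Its
minimal members are good, and have size at most $n<2^h$. Apply the blind
guarantee with $\rho(z)=\Pr_u[(z,u)\in Q]$. By averaging,
\begin{equation}\label{eq:blind}
\Pr_{S\sim\mu^n}[S\setminus Q\in\G]\ge\tfrac12
\quad\text{whenever }\mu(Q)\le\eta .
\end{equation}

For a time $r\in\{0,\dots,R\}$, let $W_j$ be the multiset of extended records
that survive in $T_j$ after round $r$. Define
\[\G_{J+1}=\G,\qquad \G_j=\G_{j+1}[W_j,2^j]\quad(j=J,\dots,0).\]
The events established below hold for all $r$ simultaneously. Steps 2--4 are
needed only when $J\ge1$.

\smallskip\noindent\emph{Step 1: the top shard.}
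Apply Claim~\ref{cl:useful} with $M=m/6$, $K=2\kappa$, and $\ell=2^J$, which
the definition of $J$ permits. A uniformly random half of $T_J$ then fails to
be $(\G,2^J,384\kappa/m)$-useful with probability at most $e^{-2\kappa}$.

Suppose that deleting some set of at most $k$ rows from $T_J$ leaves a
multiset that is not useful. Since $k\le M/2$, the random half avoids those
rows with probability at least
$\prod_{i<k}\frac{M-i}{2M-i}\ge4^{-k}$, and is then not useful either. Such a
set therefore exists with probability at most $4^ke^{-2\kappa}\le\delta/8$.
Outside this event, $W_J$ is useful at every time. Let $Q_J$ be a witness, so
that $\mu(Q_J)\le384\kappa/m$.

\smallskip\noindent\emph{Step 2: replaying the interaction.}
Fix $j<J$. A \emph{$j$-log} consists of:
\begin{itemize}
\item a time $r\in\{0,\dots,R\}$;
\item for each $t<r$, a set of fewer than $2^{j+1}$ rows of $T_{\le j}$;
\item for each round up to $r$, one \emph{boundary row} or none;
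\item at most $c$ pairs (row, round).
\end{itemize}
The \emph{true} log at time $r$ lists the rows of $T_{\le j}$ in the winning
set of each $\theta^t$, the lowest-ranked row in each batch of individual
requests, and the collective requests made so far. A log names at most
$2^{j+1}q$ rows. The number of logs is at most
\begin{equation}\label{eq:logs}
(m+1)^{1+R2^{j+1}+2c}\le\exp(2^{j+1}qh).
\end{equation}

Given any log, call a row \emph{visible} if it is named or lies outside
$T_{\le j}$. The following \emph{replay} reads only the seeds and the visible
rows. Start with $Q=\emptyset$. A visible row is \emph{alive} if its extended
record is not in $Q$ and the log has not yet listed it as a collective
request. For $t=0,\dots,r-1$, run $\graded$ on the alive visible rows to
obtain $\theta^t$, and compute $s_{t+1}$. If round $t+1$ has a boundary row,
add to $Q$ every $(z,u)\in\Omega$ for which $(s_{t+1}(z),u)$ is
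lexicographically at least the corresponding pair of that row. Then apply the
logged collective requests of round $t+1$.

Suppose the priorities are distinct and the log is true. Then the replay
agrees with the real interaction, by induction on $t$. Indeed, the winning
set and all of $V$ are visible, so stability yields the real $\theta^t$ and
hence the real $s_{t+1}$. It follows that after each round a row, visible or
not, survives exactly when its extended record is outside $Q$ and no
collective request has deleted it.

On the other hand, for a \emph{fixed} log, the unnamed rows of $T_{\le j}$
are samples from $\mu$ that are independent of the replay. The next two steps
use this independence and a union bound over logs.

\smallskip\noindent\emph{Step 3: the deleted region is small.}
Fix a $(J-1)$-log and condition on its replay. By~\eqref{eq:J}, at least
$m/4$ rows of $T_{\le J-1}$ are unnamed. If $\mu(Q)>64\kappa/m$, the number
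of them that lie in $Q$ is binomial with mean at least $16\kappa$. By the
Chernoff bound, it is at most $k$ with probability at most $e^{-2\kappa}$.
By~\eqref{eq:J} and~\eqref{eq:logs} there are at most $e^\kappa$ logs. For a
true log all these rows have been deleted, so there are at most $k$ of them.
Hence, except with probability $e^{-\kappa}\le\delta/8$, the true region
satisfies $\mu(Q)\le64\kappa/m$ at all times.

\smallskip\noindent\emph{Step 4: the lower shards.}
Fix $j<J$ and a $j$-log, and condition on its replay. The replay determines
$Q$ and the alive rows of the shards above $j$. From these it determines
$\G_{j+1}$ and the family
\[\F_j=\{S:\ S\setminus Q\in\G_{j+1}\}.\]
This family is increasing, with minimal members of size less than
$2^{j+1}\le2^h$.

Let $U_j$ be the multiset of extended records in the unnamed rows of $T_j$,
including the deleted ones. By~\eqref{eq:J}, its size $M$ satisfies
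\[M\ge\left\lfloor\frac m{3h}\right\rfloor-\frac m{2400h}\ge\frac m{4h}\ge2N.\]
Put $K=2^{j+2}qh$. Since $m^2\ge1024N^2h^3q$, we have
$K\le2^jM^2/(16N^2)$. By Claim~\ref{cl:useful}, except with probability
$e^{-K}$, the multiset $U_j$ is $(\F_j,2^j,\sigma_j)$-useful, where
$\sigma_j=512\cdot2^jqh^2/m$. By~\eqref{eq:logs}, the total failure
probability over all $j$ and all logs is at most
\[\sum_{j\ge0}\exp(-2^{j+1}qh)\le e^{-q}\le\delta/8 .\]
Let $Q_j$ be a witness for the true $j$-log. By~\eqref{eq:J},
$\sum_{j<J}\mu(Q_j)\le128\kappa/m$.

\smallskip\noindent\emph{Step 5: a good graded set survives.}
Fix an outcome in which all the events above hold, and fix a time $r$. Let
$Q$ be the true region at that time, or $Q=\emptyset$ if $J=0$. The set
$Q^*=Q\cup Q_0\cup\dots\cup Q_J$ has measure at most
$576\kappa/m\le\eta$.

Draw a fresh $S\sim\mu^n$ and put $S^*=S\setminus Q^*$.
By~\eqref{eq:blind}, $S^*\in\G$ with probability at least $1/2$. The
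probability that $S$ is lost at some level is at most
$\sum_{j}2^{-j}/8\le1/4$. So we can fix an $S$ that is lost at no level and
has $S^*\in\G$.

By Step~1, $S^*\in\G_J$. Suppose that $S^*\in\G_{j+1}$ for some $j<J$. Since
$S^*$ avoids $Q$, it lies in $\F_j$. Since $S$ is not lost, some
$F\subseteq S^*$ with $|F|<2^j$ has $(U_j+F)\setminus Q\in\G_{j+1}$. Unnamed
rows outside $Q$ survive, so $U_j\setminus Q\subseteq W_j$. Thus
$W_j+F\in\G_{j+1}$, which means that $S^*\in\G_j$. By induction $\G_0$ is
nonempty. Its minimal members have size less than $1$, so
$\emptyset\in\G_0$.

We now build a row set from the bottom up, starting with $I_0=\emptyset$. If
the records of $I_j$ form a member of $\G_j$, then adding the surviving rows
of $T_j$ gives a member of $\G_{j+1}$. Let $I_{j+1}$ be a subset of these
rows that forms a minimal member. The final set $I=I_{J+1}$ consists of
surviving rows and is good. For $j<J$ we have
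$I\cap T_{\le j}\subseteq I_{j+1}$ and $|I_{j+1}|<2^{j+1}$. So $I$ is graded.

\smallskip\noindent\emph{Step 6: validation.}
There are at most $e^{nh}$ row sets of size at most $n$. For a good one, the
probability that every seed gives error above $\alpha$ is at most
$(2/3)^{3(nh+\lambda)}\le e^{-nh-\lambda}$. Hence, except with probability
$\delta/8$, every good row set has a successful seed. By Step~5, at every
time some available model $\theta^*$ then has error at most $\alpha$.

At most $3(nh+\lambda)e^{nh}$ models can ever be considered, and this list is
independent of the records in $V$. Apply Hoeffding's inequality and the third
bound on $m$. Except with probability $\delta/8$, each of these models has
average loss on the original $V$ within $\epsilon/2$ of its error. Deletions
lower a total loss on $V$ by at most $k$. So the winner's average loss on the
original $V$ exceeds that of $\theta^*$ by at most $3k/m$, and the stated
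error bound follows. The six failure probabilities sum to less than $\delta$.
\end{proof}

\subsection{Matching Lower Bound}
The idea is to split accurate classifiers into pairs of secret shares. With
about $n^2$ pairs in the population, $n$ samples contain a complete pair,
while $n\sqrt R$ samples contain only about $R$ of them. We arrange that
every accurate model reveals a complete pair on which it relies. Individuals
can then remove these pairs, one deletion per release.

For $n\ge1000$, put $P=\lfloor n^2/10^4\rfloor\ge0.99\,n^2/10^4$. The
following birthday bound is proved in Appendix~\ref{app:pairs}.

\begin{claim}\label{cl:pairs}
Suppose $2P$ distinct records are grouped into $P$ pairs, and each has
probability at least $1/(4P)$ under $\D$. For any $\rho$ with
$\E_\D\,\rho\le1/8$, with probability at least $2/3$, a sample of size $n$
contains both records of some pair after blind deletion according to $\rho$.
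\end{claim}

Both of our lower bounds use the following \emph{transfer principle}. Fix the
coins of an exact unlearning scheme in advance. An adaptive run then
coincides with the run on some fixed sequence of row deletions, and the
number of such sequences depends only on $m$ and $R$. Suppose that, for each
fixed set of surviving rows, the output of $\A$ has some property with
probability $1-o(1)$ as a parameter $d\to\infty$. By a union bound, all
releases in any adaptive run have that property with probability $1-o(1)$.

\begin{theorem}\label{thm:lower}
Let $n\ge1000$, $0<a<1/4$, $R\ge1$, $c\ge0$, and
\[m\le\frac{n\sqrt{R+c}}{200}.\]
There is a family of binary classification problems with noiseless labels
such that:
\begin{enumerate}
\item One learner has blind guarantee $(n,1/8,a)$ on every member.
\item For every exact unlearning scheme on $m$ rows, there are a member and
an $(R,c,R+c)$-requester for which, with probability at least $0.9$, some
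release has error greater than $1/4-a$.
\end{enumerate}
The requester makes one individual request per round, and its scores depend
only on the latest model.
\end{theorem}

\begin{proof}
\emph{The problem.} Let $d$ be large. Independently for each $x\in[d]$, draw
$p_x\sim\mathrm{Beta}(a,a)$, and then draw independent bits
$f(x),f_1(x),\dots,f_P(x)$ with mean $p_x$. For each $i\in[P]$, draw a
uniform $w_{i,0}\in\{0,1\}^d$ and set $w_{i,1}=w_{i,0}\oplus f_i$. With
probability $1/2$, a record is a uniform point $x\in[d]$ with label $f(x)$.
Otherwise it is a uniformly chosen \emph{share} $(i,b,w_{i,b})$ with
label~$0$.

Write $\dist$ for normalized Hamming distance on $[d]$. The family consists
of the instances with $\dist(f_i,f)\le2a$ for all $i$. Since
$\Pr[f_i(x)\ne f(x)]=a/(2a+1)$, a random instance belongs to the family with
probability $1-o(1)$ as $d\to\infty$. A learner that holds both shares of
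some pair $i$ can predict $f_i$ on $[d]$ and $0$ on shares, with error at
most $a$. Claim~\ref{cl:pairs} now gives part~1.

\smallskip\noindent\emph{Accurate models reveal a pair.}
Take a random instance and a fixed set of surviving rows, and let $\theta$ be
the output of $\A$. Let $C$ be the set of pairs with both shares among these
rows. Define
\begin{align*}
\Delta_i&=\dist(\theta,f)-\dist(\theta,f_i)\\
&=\frac1d\sum_{x\in[d]}(2\theta(x)-1)(f_i(x)-f(x)).
\end{align*}
Condition on the surviving records and the coins of $\A$, which fixes
$\theta$. A share without its partner is a uniform string independent of
$f,f_1,\dots,f_P$. Set aside the at most $m$ points $x$ that appear as
records. The remaining columns $(f(x),f_1(x),\dots,f_P(x))$ are conditionally
independent. In such a column, $f(x)$ and every $f_i(x)$ with $i\notin C$
have conditional mean
\[\hat p_x=\frac{a+\sum_{i\in C}f_i(x)}{2a+|C|}.\]
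So the term of $\Delta_i$ at $x$ has mean zero when $i\notin C$. Moreover,
$\sum_{i\in C}(f_i(x)-\hat p_x)=a(2\hat p_x-1)$. The sum over $i\in C$ of the
terms at $x$ therefore has mean
\[a(2\theta(x)-1)(2\hat p_x-1)=a\big(1-2\Pr[\theta(x)\ne f(x)]\big).\]
Put $\tau=a^2/m$. By Chebyshev's inequality, with probability $1-o(1)$,
uniformly over $\A$,
\begin{equation}\label{eq:trace}
\begin{split}
\Delta_i&\le\tau\quad\text{for all }i\notin C,\\
\sum_{i\in C}\Delta_i&\ge a\big(1-2\,\dist(\theta,f)\big)-\tau .
\end{split}
\end{equation}
By the transfer principle, \eqref{eq:trace} holds for all releases of an
adaptive run with probability $1-o(1)$.

Suppose that \eqref{eq:trace} holds and $\err(\theta)\le1/4-a$. Then
$\dist(\theta,f)\le1/2-2a$, so $\sum_{i\in C}\Delta_i\ge3a^2$. Thus $C$ is
nonempty and some $i\in C$ has $\Delta_i\ge3\tau$. Consequently every
$i\in[P]$ that minimizes $\dist(\theta,f_i)$ lies in $C$.

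\smallskip\noindent\emph{The requester.}
In round $r$, a share of pair $i$ has score $-\dist(\theta^{r-1},f_i)$, and
all other records have score $-2$. The top row is deleted; the tie-breaking
rule is immaterial. In the first round, the collective also deletes $c$ rows
from initially complete pairs, or all such rows if fewer remain.

Let $Y$ be the number of rows in initially complete pairs. Suppose that all
releases satisfy~\eqref{eq:trace} and have error at most $1/4-a$. Then every
request removes one of these $Y$ rows, and a complete pair remains at the
end. Hence $Y>R+c$. But
\[\E\,Y\le\frac m2\cdot\frac m{4P}\le0.04\,(R+c).\]
By Markov's inequality, the attack succeeds on a random instance with
probability at least $0.96-o(1)$. For large $d$, it therefore succeeds with
probability at least $0.9$ on some member of the family.
\end{proof}

\subsection{Adaptivity Gap (Individual)}
Cianfarani and Cohen exhibit an individual adaptivity gap of about $1.06$ for
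a memorizing learner~\cite{CC}. Our two theorems show that in general the
effect of adaptivity is unbounded, even if the learner is designed to resist
it.

\begin{corollary}\label{cor:gap}
For every $0<a<1/16$ there are a family of classification problems, a number
of rows $m$, and a budget $k$ with the following properties. Against
nonadaptive individual requesters, $\graded$ keeps its error at most $3a$
with probability at least $1-a$. Against adaptive individual requesters,
every exact unlearning scheme, on some member of the family, releases a model
of error above $1/4-a$ with probability at least $0.9$.
\end{corollary}

\begin{proof}
Let $k=n$, and let $m$ be the largest multiple of $6$ that is at most
$n^{3/2}/200$. Take the family of Theorem~\ref{thm:lower} with $R=k$ and
$c=0$. For large $n$, Theorem~\ref{thm:upper} applies to it with $R=1$,
$c=0$, $\eta=1/8$, and $\alpha=\epsilon=\delta=a$, and we have $3k/m\le a$.
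\end{proof}

\subsection{Metrics That Cannot Be Validated}
The framework of~\cite{CC} allows any performance metric
$g:\Theta\to\mathbb R$. Suppose that $g$ is part of the unknown instance and
cannot be estimated from the data. The learner then cannot tell which few
fresh rows would repair its model, so it must expose many of them in every
release.

\begin{theorem}\label{thm:linear}
Let $n\ge1000$, $1\le R\le k\le m$, and
\[m\le10^{-6}\,n\min\{R,\sqrt k\}.\]
There is a family of instances $(\D,g)$, with $g:\Theta\to\{0,1\}$, such
that:
\begin{enumerate}
\item One learner has blind guarantee $(n,1/8,0)$ on every member, with $g$
in place of $\err$.
\item For every exact unlearning scheme on $m$ rows, there are a member and
an $(R,0,k)$-requester for which, with probability at least $0.9$, some
release has $g=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Draw a uniform perfect matching $\pi$ on $[2P]$ and independent uniform
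strings $w_v\in\{0,1\}^d$ for $v\in[2P]$. Let $\D$ be uniform on the
\emph{valid} records $(v,w_v)$. A model is a list of at most $n$ records. Set
$g(\theta)=0$ exactly when $\theta$ contains two valid records matched by
$\pi$. By Claim~\ref{cl:pairs}, the learner that outputs its input satisfies
part~1.

Let $L_t$ be the set of vertices whose valid records appear in
$\theta^0,\dots,\theta^t$, and let $L_{-1}=\emptyset$. In round $t$, a record
has score $1$ if its vertex and that vertex's partner both lie in $L_{t-1}$.
Otherwise it has score $0$. All rows with score $1$ are deleted. For now we
ignore the budget.

Let $E$ be the event that every valid record in every release is held by a
row surviving at that time. The learner $\A$ guesses an unseen string with
probability at most $n2^{-d}$. So $\Pr[E]=1-o(1)$ by the transfer principle.

Let $t^*$ be the first $t\in\{0,\dots,R\}$ with $|L_{t-1}|\le m$ and
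$|L_t\setminus L_{t-1}|\le m/(R+1)$. On $E$ we have $|L_R|\le m$, so $t^*$
exists. On $E$, moreover, $\theta^{t^*}$ contains no valid matched pair
inside $L_{t^*-1}$, since all such pairs have been deleted.

The run up to $\theta^t$ depends on $\pi$ only through the edges of $\pi$
inside $L_{t-1}$. Condition on these edges, the strings, the data, and the
scheme's coins, in a way that gives $t^*=t$. The conditional law of $\pi$ is
invariant under permutations of the vertices outside $L_{t-1}$. Our
hypotheses give $m\le10^{-12}n^2<P$. So a given vertex outside $L_{t-1}$ is
matched to any other given vertex with probability at most
$1/(2P-m-1)\le1/P$. Therefore
\[\Pr[E\text{ and }g(\theta^{t^*})=0]\le\frac m{R+1}\cdot\frac nP\le0.02 .\]

Finally, on $E$ the requester deletes only rows whose partner also appears in
the original dataset. The expected number of such rows is at most
$m^2/(2P)\le0.01k$. Enforcing the budget thus changes the run with
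probability at most $0.01+o(1)$. Taking $d$ large and averaging over
instances proves part~2.
\end{proof}

With $k=R^2$, such a metric can require $\Omega(nR)$ rows. Expected loss
requires only $\widetilde O(n\sqrt R+R^2)$ rows for the same requesters.

\section{Limitations and Future Work}
Our results concern sample size. $\graded$ makes exponentially many calls to
$\B$, and we do not know whether a polynomial-time reduction can achieve the
same bound. We also lose logarithmic factors in the sample size and a
constant factor in the tolerated deletion rate. The proof needs individual
scores to be independent of row numbers, so the assignment of records to
shards should not be published.

The lower bounds are worst-case statements, and their requesters know the
instance, including its labeling function. On a particular problem, adaptive
individuals may be much weaker than a collective. It would be valuable to
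characterize the price problem by problem. We have not addressed approximate
unlearning, or the exact gaps in the Poisson model of~\cite{CC}.

\section{Ethical Considerations}
Our defense honors every deletion request. It is not a privacy mechanism,
since its releases may reveal undeleted records. A deployer could also use it
to blunt deletion as a form of protest. The lower bounds show that no exact
unlearning scheme can remove that leverage in every problem without
collecting more data.

\appendix

\subsection{Proof of Claim~\ref{cl:useful}}\label{app:useful}
We first bound the failure probability for a sample of size $N$ drawn from a
perturbation of $\mu$. We then show that a failure probability of $e^{-K}$ at
size $M$ produces a perturbation that violates this bound. We may assume that
$\mu$ has full support.

\begin{claim}\label{cl:fragment}
Let $\F$ and $\ell$ be as in Claim~\ref{cl:useful}. Let $\nu$ be a
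distribution on $\Omega$ with $\nu\ge\mu/2$ outside a set $Q$. Then
$W\sim\nu^N$ is $(\F,\ell,\mu(Q))$-useful with probability at least
$1-4^{-\ell}$.
\end{claim}

\begin{proof}
We begin with one halving step. Let $\F'$ be increasing, with minimal members
of size less than $2b$. Let $N_0=512n$, and draw $W'\sim\nu^{N_0}$ and
$S\sim\mu^n$ independently. Call $F$ a \emph{fragment} if it is minimal
subject to $W'+F\in\F'$. If some $S'\subseteq S\setminus Q$ lies in $\F'$ but
not in $\F'[W',b]$, then $S\setminus Q$ contains a fragment of size at least
$b$.

Consider $N_0+t$ independent draws from $\nu$. Call a position \emph{pivotal}
if the whole multiset is in $\F'$ and removing that position takes it out of
$\F'$. There are fewer than $2b$ pivotal positions, because they all belong
to any one set of positions that forms a minimal member. If the last $t$
draws form a fragment for the first $N_0$, then all of the last $t$ positions
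are pivotal. By exchangeability, this has probability at most
\[\binom{2b}{t}\Big/\binom{N_0+t}{t}\le\binom{2b}{t}\frac{t!}{N_0^t}.\]
Since $\mu\le2\nu$ outside $Q$, the probability that $S\setminus Q$ contains
a fragment of size at least $b$ is at most
\[\sum_{t\ge b}\binom nt2^t\binom{2b}t\frac{t!}{N_0^t}
\le\sum_{t\ge b}\binom{2b}t256^{-t}\le64^{-b}.\]

Now split $W$ into $h$ blocks of size $N_0$. Starting from $\F'=\F$, replace
$\F'$ by $\F'[W',b]$ for $b=2^{h-1},2^{h-2},\dots,\ell$, using a new block
$W'$ each time. There are no steps if $\ell=2^h$. Each family is independent
of $S$ and of the next block. The final family is contained in $\F[W,\ell]$,
because
\[\big(\F[W_1,2b]\big)[W_2,b]\subseteq\F[W_1+W_2,b]\]
for all multisets $W_1$ and $W_2$. So the probability over $W$ and $S$ that
$S$ is lost is at most $\sum_{b\ge\ell}64^{-b}\le2\cdot64^{-\ell}$. By
Markov's inequality, $Q$ fails to be a witness for $W$ with probability at
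most $16\ell\cdot64^{-\ell}\le4^{-\ell}$.
\end{proof}

\begin{claim}\label{cl:pin}
Let $\Ec$ be a family of multisets that is closed under removing elements.
Suppose that $M\ge2N$, $K>0$, and $\mu^M(\Ec)\ge e^{-K}$. Then some
distribution $\nu$ satisfies
\[\KL(\nu\|\mu)\le\frac{4K}M,\qquad
\nu^N(\Ec)\ge\exp\left(-\frac{16KN^2}{M^2}\right).\]
\end{claim}

\begin{proof}
Let $(X_1,\dots,X_M)$ have law $\mu^M$ conditioned on $\Ec$. This sequence is
exchangeable. For $0\le i<M$, let $\nu_i$ be the conditional law of $X_{i+1}$
given $X_1,\dots,X_i$, and put $\gamma_i=\E\,\KL(\nu_i\|\mu)$. The chain rule
gives $\sum_i\gamma_i\le K$. Given $X_1,\dots,X_i$, every later coordinate
has law $\nu_i$. Hence
\[\gamma_{i+t}-\gamma_i=\E\,\KL(\nu_{i+t}\|\nu_i)\ge0 .\]
Let $L=\lfloor M/(2N)\rfloor\ge M/(4N)$. Since the $\gamma_i$ are nonnegative
and nondecreasing, $\gamma_{LN}\le2K/M$. So some
$i\in\{0,N,\dots,(L-1)N\}$ has
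\[\gamma_i\le\frac{2K}M,\qquad
\gamma_{i+N}-\gamma_i\le\frac{2K}{ML}\le\frac{8KN}{M^2}.\]
Let $\xi$ be the conditional law of $(X_{i+1},\dots,X_{i+N})$ given
$X_1,\dots,X_i$. By the chain rule again,
\[\E\,\KL(\xi\|\nu_i^N)=\sum_{t=0}^{N-1}(\gamma_{i+t}-\gamma_i)
\le\frac{8KN^2}{M^2}.\]
Divide $\KL(\nu_i\|\mu)$ by $2K/M$ and $\KL(\xi\|\nu_i^N)$ by $8KN^2/M^2$.
The two ratios have expected sum at most $2$, so for some value of
$X_1,\dots,X_i$ both are at most $2$. Fix that value and set $\nu=\nu_i$.
Since $\Ec$ is closed under removal, $\xi$ is supported on $\Ec$. Therefore
\[\ln\frac1{\nu^N(\Ec)}\le\KL(\xi\|\nu^N)\le\frac{16KN^2}{M^2}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:useful}]
Let $\Ec$ be the family of multisets that are not $(\F,\ell,32K/M)$-useful.
It is closed under removal. Suppose that $\mu^M(\Ec)\ge e^{-K}$, and take
$\nu$ from Claim~\ref{cl:pin}. The bound on $K$ gives
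$\nu^N(\Ec)\ge e^{-\ell}$.

Let $Q=\{\omega:\nu(\omega)<\mu(\omega)/2\}$. We have
$\KL(\nu\|\mu)=\E_\mu\,\varphi(\nu/\mu)$, where $\varphi(t)=t\ln t-t+1$. The
function $\varphi$ is nonnegative and exceeds $1/8$ on $[0,1/2]$. Thus
$\mu(Q)\le32K/M$. Claim~\ref{cl:fragment} now gives
$\nu^N(\Ec)\le4^{-\ell}<e^{-\ell}$, a contradiction.
\end{proof}

\subsection{Proof of Claim~\ref{cl:pairs}}\label{app:pairs}
\begin{proof}
The values of $\rho$ on the $2P$ records sum to at most $P/2$. So there are
$G\ge P/3$ pairs in which both records have $\rho\le3/4$. Each draw yields a
surviving copy of a given such record with probability at least $w=1/(16P)$.
By discarding more draws at random, we may assume that this probability is
exactly $w$.

Let $X$ count the ordered pairs of draws that yield the first and second
records of one of these $G$ pairs. Then $\E X=n(n-1)Gw^2$. Two distinct terms
of $X$ can be positively correlated only if they share a draw in the same
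role, and their product then has mean $Gw^3$. Hence
$\mathrm{Var}\,X\le\E X+2n(n-1)(n-2)Gw^3$. By Chebyshev's inequality,
\begin{align*}
\Pr[X=0]&\le\frac1{n(n-1)Gw^2}+\frac2{nGw}\\
&\le\frac{768P}{n(n-1)}+\frac{96}n<\frac13 .\qedhere
\end{align*}
\end{proof}

\end{document}
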